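# Top-$k$ Retrieval Misses Memory Value by a Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that values its memories from its retrieval log sees outcomes only at the set sizes it retrieves. Behnam (2026) proved that no Shapley value is identifiable when every episode retrieves $k$ of the $n$ memories. That argument shifts all values by a common amount of order $1/n$, so it leaves open whether accurate estimates exist. We compute the minimax error. For outcomes in $[0,1]$ and interactions of order at most $d$, the error is $1$ without data, and with an unlimited top-$k$ log it is
$$1-\frac{1}{\lfloor (d+1)^2/4\rfloor}+O(k/n),$$
uniformly in $n$, $k$ and $d$. We then remove the hypothesis of a fixed size. Any $m\le d/2$ sizes leave an error of at least $1-\sin(\pi m/d)-\pi m/n$, and the sine is asymptotically sharp. When all sizes up to $k=o(n)$ are available, the error descends a staircase with steps at $(n/k)^2,(n/k)^4,\dots$ episodes, and we determine every level. Before the first step, varying the size asymptotically gains nothing.

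## 1 Introduction

To decide whether a memory is worth keeping, an agent needs to know roughly how much it helps. An ambiguity of one part in a thousand seldom affects this decision. An ambiguity between strongly helpful and strongly harmful does. We ask *how accurately a retrieval log allows the value of a memory to be estimated*.

Earlier work approaches this question from three sides. The first is identifiability: Behnam (2026, Theorem 1) shows that a log of fixed-size retrievals determines no Shapley value and admits no consistent estimator. The second is exact computation, which for low-order games is possible from very small and very large sets (Hu and Wang, 2023; Uribarri and Matakos, 2026). The third bounds the Shapley value of a partly known game under shape restrictions such as monotonicity (Černý and Grabisch, 2023). None of these gives the size of the error that a top-$k$ log forces. In particular, Behnam's proof adds $s(|S|-k)$ to the success probability of each set $S$. Probabilities lie in $[0,1]$, so $s=O(1/n)$, and every value moves by the same $s$.

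We take this boundedness as part of the problem and look for the *largest* change that the log cannot detect. Consider $n=1000$, $k=5$, one memory $i$, and the two models
$$v_\pm(S)=\frac12\pm\Bigl(\mathbf 1[i\in S]-\frac12\Bigr)\frac{|S|-5}{995}.$$
Both take values in $[0,1]$ and have only pairwise interactions. Both equal $1/2$ on every set of size five, so they generate the same logs. Memory $i$ has value $495/995$ in one and $-495/995$ in the other, while every other memory has value zero. A common shift would give only about $\pm0.0005$ here.

We prove three results. First, we find the minimax error of a top-$k$ log at every resolution, which raises the lower bound of order $1/n$ to its sharp constant (Theorem 1). Second, we find how much the best choice of $m$ retrieval sizes reduces this error (Theorem 2). Third, we show that the same constant error holds for every adaptive rule that retrieves *at most* $k$ memories until the log has about $(n/k)^2$ episodes, and we find the levels to which it falls afterwards (Theorem 3).

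## 2 Background and Problem Formulation

**Preliminaries.** A function $v$ on the subsets of $[n]=\{1,\dots,n\}$ is *$d$-additive* if
$$v(S)=\sum_{B\subseteq S,\ |B|\le d}\theta_B$$
for some dividends $\theta_B$. Equivalently, $v$ is a polynomial of degree at most $d$ in the membership indicators. We call $d$ the resolution. The Shapley value is $\varphi_i(v)=\sum_{B\ni i}\theta_B/|B|$ (Shapley, 1953; Harsanyi, 1963). It is also the mean of $v(S\cup\{i\})-v(S)$ when a size is drawn uniformly from $\{0,\dots,n-1\}$ and $S\subseteq[n]\setminus\{i\}$ is drawn uniformly with that size.

Throughout, $n\ge2$ and $1\le d\le n$. We write $\mathcal P$ for the real polynomials of degree less than $d$, and $\|Q\|=\max_{[0,1]}|Q|$. Integrals without limits are over $[0,1]$. The relation $a\ll b$ means $a/b\to0$.

**Setting.** The unknown $v$ belongs to the class $\mathcal V$ of $d$-additive functions with values in $[0,1]$. A non-empty set $K\subseteq[n]$ lists the permitted retrieval sizes. In episode $t$, a retrieval rule chooses $S_t$ with $|S_t|\in K$, using past outcomes and its own randomness as it wishes. It then observes $r_t\in\{0,1\}$, whose conditional mean is $v(S_t)$. A top-$k$ log has $K=\{k\}$.

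This is Behnam's model with binary outcomes and the same value function for every query, so our lower bounds hold in that model. Our upper bounds also hold there when queries are i.i.d., because the rules that attain them ignore the query.

**Problem.** Fix a memory $i$. The minimax error after $T$ episodes is
$$R_T(K)=\inf_{\text{rule},\ \hat\varphi}\ \sup_{v\in\mathcal V}\ \mathbb E_v\bigl|\hat\varphi-\varphi_i(v)\bigr|,
\qquad R_\infty(K)=\lim_{T\to\infty}R_T(K).$$
It does not depend on $i$ and is non-increasing in $T$. Values lie in $[-1,1]$, and the models $\mathbf 1[i\in S]$ and $\mathbf 1[i\notin S]$ attain both ends. The error without data is therefore $1$. We call
$$G(K)=1-R_\infty(K)$$
the *gain* of $K$. It is the fraction of the error that unlimited data can remove.

## 3 How Much a Log Leaves Undetermined

We first express the error through a single extremal function. We then evaluate it for three retrieval conventions: one size, several sizes, and small sets of any size. Appendix B contains the proofs.

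**The largest invisible change.** Let $\mathcal H$ be the class of $d$-additive functions with $|h|\le1/2$.

**Proposition 1 (Error of an unlimited log).**
$$R_\infty(K)=\max\bigl\{\varphi_i(h):\ h\in\mathcal H,\ h(S)=0\text{ whenever }|S|\in K\bigr\}.$$

The maximizer matters beyond the worst case. If $\gamma\le v\le1-\gamma$, then all models $v+sh$ with $|s|\le2\gamma$ are valid and generate the same logs. Their values fill an interval of length $4\gamma R_\infty(K)$ around $\varphi_i(v)$.

Our lower bounds use changes of the form
$$h_Q(S)=\Bigl(\mathbf 1[i\in S]-\frac12\Bigr)\,Q(|S|/n),\qquad Q\in\mathcal P,\quad \|Q\|\le1.\tag{1}$$
Under $h_Q$, the effect of memory $i$ depends on how many memories accompany it. Its Shapley value is the trapezoid sum
$$I_n(Q)=\frac1n\Bigl(\frac{Q(0)+Q(1)}2+\sum_{s=1}^{n-1}Q(s/n)\Bigr).$$

**One retrieval size.** Put
$$\lambda_d=\frac1{\lfloor(d+1)^2/4\rfloor}.$$

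**Theorem 1 (The error of a top-$k$ log).** *There are absolute constants $c,C>0$ such that (a) and (b) hold for all $1\le k<n$ and $1\le d\le n$.*

*(a) The error satisfies*
$$\bigl|R_\infty(\{k\})-(1-\lambda_d)\bigr|\le Ck/n.$$

*(b) The gain lies between $c\Gamma$ and $C\Gamma$, where*
$$\Gamma=\frac1{d^2}+\frac{\sqrt{k(n-k)}}{nd}+\frac1n.$$

*(c) If $k/n\to\alpha\in(0,1)$, $d\to\infty$ and $d^2/n\to0$, then*
$$G(\{k\})=(1+o(1))\,\frac{2\pi\sqrt{\alpha(1-\alpha)}}{d}.$$

For $k\ll n$ and $d=1,2,3,4,5$, the error tends to $0,\ \frac12,\ \frac34,\ \frac56,\ \frac89$. At $d=1$, the only invisible changes are multiples of $|S|-k$, so Proposition 1 gives the exact error $1/(2\max(k,n-k))$. Behnam's change is thus extremal for additive models. Once two memories can interact and $k\ll n$, the true error is larger by a factor of order $n$.

**Several retrieval sizes.** The natural remedy is to vary the size. The next result measures what $m$ sizes achieve when they may be placed anywhere in $[n]$.

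**Theorem 2 (A sine law).** *Let $1\le m\le d/2$.*

*(a) For every $K$ with $|K|\le m$ and every $T$,*
$$R_T(K)\ge1-\sin\frac{\pi m}{d}-\frac{\pi m}{n}.$$

*(b) If $d\to\infty$ and $d^2/n\to0$, then, uniformly in $m$,*
$$\max_{|K|\le m}G(K)=(1+o(1))\sin\frac{\pi m}{d}.$$

In the regime of (b), halving the error takes about $d/6$ sizes, and making it vanish takes about $d/2$. The sizes that achieve this are proportional to $n$. An agent with a limited context cannot retrieve such sets.

**Small sets of any size.** Now let $K=[k]$. If $k>d$, an unlimited log determines $v$, so the question becomes how long the log must be. A change that is small on the retrieved sets remains hard to detect.

**Proposition 2 (Finite logs).** *Let $Q\in\mathcal P$ satisfy $\|Q\|\le1$ and $I_n(Q)\ge0$. Then*
$$R_T(K)\ge I_n(Q)\Bigl(1-\sqrt T\,\max_{s\in K}|Q(s/n)|\Bigr).$$

A polynomial with a zero of order $j$ at the origin has size $O((k/n)^j)$ on the retrieved sets. This suggests the constants
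$$c_{d,j}=\max\Bigl\{\int Q:\ Q\in\mathcal P,\ \|Q\|\le1,\ x^j\text{ divides }Q\Bigr\}.$$

**Theorem 3 (A staircase).** *Fix $d,j\ge1$, and let $n\to\infty$ with $j\le k\ll n$.*

*(a) If $(n/k)^{2j-2}\ll T\ll(n/k)^{2j}$, then $R_T([k])\to c_{d,j}$.*

*(b) If $T\gg(n/k)^{2j-2}$, or $T=\infty$, then*
$$\min_{K\subseteq[k],\ |K|=j}R_T(K)\to c_{d,j}.$$

**Proposition 3 (The levels).** *We have $c_{d,1}=1-\lambda_d$, $c_{d,d-1}=1/d$ for $d\ge2$, and $c_{d,j}=0$ for $j\ge d$. As $j\to\infty$, uniformly in $d\ge j$,*
$$1-c_{d,j}=(1+o(1))\,(j/d)^2.$$

The case $j=1$ removes the fixed-size hypothesis from the top-$k$ bound. For $1\ll T\ll(n/k)^2$, the best adaptive rule with all sizes up to $k$ has the same limiting error as a top-$k$ log. Each later level costs a further factor $(n/k)^2$ in episodes. Small sizes are also worth less than large ones: for large $j\le d/2$, a choice of $j$ small sizes gains about $(j/d)^2$, against $\sin(\pi j/d)$ for unrestricted sizes.

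Proposition 2 is informative at practical scales. Behnam's pooled HotpotQA log has $n=2971$, $T=7200$ and sizes at most $8$. For these parameters and any retrieval rule:

| Resolution | Polynomial $Q$ | Minimax error |
|---|---|---|
| $d\ge2$ | $x$ | above $0.38$ |
| $d\ge4$ | $\frac{27}{4}x^2(1-x)$ | above $0.55$ |

Behnam's positive results on that log assume $d=1$ and are consistent with these bounds. The bounds show that accurate valuation there depends on additivity or on some other restriction of the model.

## 4 Attaining the Bounds

**Estimation.** Suppose the log provides estimates $\hat L_a$ of finitely many linear functionals $L_a(v)$. For a tolerance $\varepsilon$, form the interval
$$J=\bigl\{\varphi_i(v'):\ v'\in\mathcal V,\ |L_a(v')-\hat L_a|\le\varepsilon\text{ for all }a\bigr\}.$$
Report its midpoint, or zero if it is empty.

**Proposition 4 (Midpoint estimator).** *Suppose that for every $v\in\mathcal V$, with probability at least $1-\delta$, all $\hat L_a$ are within $\varepsilon$ of $L_a(v)$. Then the midpoint has expected error at most $\omega(\varepsilon)+2\delta$, where*
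$$\omega(\varepsilon)=\max\{\varphi_i(h):\ h\in\mathcal H,\ |L_a(h)|\le\varepsilon\text{ for all }a\}.$$

**Retrieval.** For an unlimited log, it suffices to cycle through the permitted sets. The sizes that attain Theorem 2 are the central Gauss–Legendre nodes, multiplied by $n$ and rounded. The rule that attains Theorem 3 uses $j$ equally spaced sizes, and at each size it compares random sets containing $i$ with random sets omitting $i$. None of these rules reads the outcomes, so adaptivity improves none of the limits.

## 5 Conclusion

When memories interact and retrievals are small relative to the store, a top-$k$ log asymptotically leaves at least half of the error that exists without data. Varying the size reduces this error only after about $(n/k)^2$ episodes.

Three questions remain open here. The matching constants in Theorems 1(c) and 2(b) are proved only for $d\ll\sqrt n$. Theorem 3 does not describe the transitions at $T\asymp(n/k)^{2j}$. Its attaining rule also targets one memory, and a rule that serves all memories at once may need more episodes.

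## References

- A. Behnam. Top-$k$ retrieval leaves memory value undetermined. arXiv:2611.03289, 2026.
- P. Catala, M. Hockmann, S. Kunis and M. Wageringel. Approximation and interpolation of singular measures by trigonometric polynomials. arXiv:2203.10531, 2022.
- M. Černý and M. Grabisch. Player-centered incomplete cooperative games. arXiv:2303.17033, 2023.
- M. Cortez, M. Eichhorn and C. L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552, 2022.
- P. J. Davis and P. Rabinowitz. *Methods of Numerical Integration*, 2nd ed., 1984.
- R. A. DeVore and G. G. Lorentz. *Constructive Approximation*, 1993.
- D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.
- H. Ehlich and K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.* 86, 1964.
- D. Guo, J. Wu and S.-M. Yiu. Bounding Shapley shares in redundant teams by solo, removal and half-team trials. arXiv:2604.14386, 2026.
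- J. C. Harsanyi. A simplified bargaining model for the $n$-person cooperative game. *Int. Econ. Rev.* 4, 1963.
- L. Hu and K. Wang. Computing SHAP efficiently using model structure information. arXiv:2309.02417, 2023.
- G. G. Lorentz. Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*, 1977.
- S. Masuya and M. Inuiguchi. A fundamental study for partially defined cooperative games. *Fuzzy Optim. Decis. Mak.* 15, 2016.
- M. Minsky and S. Papert. *Perceptrons*, 1969.
- A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999. arXiv:quant-ph/9804066.
- P. Nevai. *Orthogonal Polynomials*. Mem. Amer. Math. Soc. 213, 1979.
- G. Owen. Multilinear extensions of games. *Management Sci.* 18, 1972.
- E. B. Saff and R. S. Varga. Uniform approximation by incomplete polynomials. *Int. J. Math. Math. Sci.* 1, 1978.
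- R. Schmidt. Multiple emitter location and signal parameter estimation. *IEEE Trans. Antennas Propag.* 34, 1986.
- L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, 1953.
- *Structured experimental design for Bayesian Shapley value estimation.* arXiv:2612.49776.
- G. Szegő. *Orthogonal Polynomials*, 4th ed., 1975.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*, 2009.
- G. Uribarri and A. Matakos. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.
- R. Wettenstein, R. Mitchell and P. Yu. Quadrature-TreeSHAP: Depth-independent TreeSHAP and Shapley interactions. arXiv:2605.04497, 2026.

## Appendix A Preliminaries and Related Work

### A.1 Facts about polynomials

For $p\in\mathcal P$, put $p^\circ(u)=p((1-\cos u)/2)$. This identifies $\mathcal P$ with the even real trigonometric polynomials of degree less than $d$, and
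$$\int p=\frac12\int_0^\pi p^\circ(u)\sin u\,du.$$
We use the following published results.

**(F1) Markov and Bernstein** (DeVore and Lorentz, 1993, Chapter 4). Every $Q\in\mathcal P$ has $\|Q'\|\le2d^2\|Q\|$. Every trigonometric polynomial $F$ of degree at most $d$ has $\|F'\|_q\le d\|F\|_q$ over a period, for $q=1$ and $q=\infty$.

**(F2) Radau and Lobatto** (Davis and Rabinowitz, 1984, Section 2.7). For $r\ge0$, there is a quadrature rule on $[0,1]$ with positive weights that is exact to degree $2r$ and has weight $1/(r+1)^2$ at $0$. For $r\ge1$, there is one that is exact to degree $2r-1$ and has weight $1/(r(r+1))$ at $0$.

**(F3) Christoffel functions and Gauss quadrature** (Szegő, 1975; Nevai, 1979). Let
$$\Lambda_r(w,x)=\min\Bigl\{\int q^2w:\ \deg q<r,\ q(x)=1\Bigr\}.$$
For $w=1$ and $w=x(1-x)$, we have $r\Lambda_r(w,x)\to\pi w(x)\sqrt{x(1-x)}$ uniformly on compact subsets of $(0,1)$. The $r$-node Gauss–Legendre rule is exact to degree $2r-1$. Its nodes are $x_l=(1-\cos u_l)/2$, with $u_l=l\pi/r+O(1/r)$ uniformly in $l\in[r]$, and its weights are $\Lambda_r(1,x_l)>0$.

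**(F4) Lukács** (Szegő, 1975, Section 1.21). A polynomial of degree at most $2r$ that is non-negative on $[0,1]$ equals $q_0^2+x(1-x)q_1^2$, with $\deg q_0\le r$ and $\deg q_1\le r-1$.

**(F5) Polynomials bounded on a grid** (Nayak and Wu, 1999, Theorem 1.1, with error $2/5$). Suppose a polynomial $g$ maps $\{0,\dots,N\}$ into $[0,1]$, and two of these integers satisfy $g(l)\ge3/5$ and $g(l')\le2/5$. Let $\Delta=|l-l'|$, and let $\mu$ be whichever of $l,l'$ is farther from $N/2$. Then, for an absolute $c>0$,
$$\deg g\ge c\Bigl(\sqrt{N/\Delta}+\sqrt{\mu(N-\mu)}/\Delta\Bigr).$$

**(F6) Jacobi polynomials** (Szegő, 1975, Chapter 4). For $j\ge1$, the polynomials $\pi_l^{(j)}(x)=\sqrt{2l+j}\,P_l^{(0,j-1)}(2x-1)$ are orthonormal for the weight $x^{j-1}$ on $[0,1]$. They satisfy $\pi_l^{(j)}=a_l\pi_l^{(j+1)}+b_{l-1}\pi_{l-1}^{(j+1)}$, where the last term is absent for $l=0$ and
$$a_l=\frac{l+j}{\sqrt{(2l+j)(2l+j+1)}},\qquad b_l=\frac{l+1}{\sqrt{(2l+j+1)(2l+j+2)}}.$$

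### A.2 Related work

**Identifiability from retrieval logs.** The model and the notion of an invisible change are due to Behnam (2026). That paper also uses polynomials in $|S|$ that vanish at the retrieved sizes, and shows that at most $d$ sizes, all below $n/2$, determine no value. Those polynomials treat all memories alike, so within $\mathcal H$ they move each value by at most $1/n$. The changes (1) concentrate the ambiguity on one memory.

**Exact computation.** Owen (1972) wrote the Shapley value as a one-dimensional integral, and Gauss quadrature of that integral is used for tree models (Wettenstein et al., 2026). Hu and Wang (2023) give exact formulas for low-order games. Uribarri and Matakos (2026) determine, to leading order, how many evaluations exactness requires. We study the error when the available sizes or the noise rule exactness out.

**Incomplete games.** Masuya and Inuiguchi (2016) and Černý and Grabisch (2023) study the completions of a partly known game under shape restrictions. Guo et al. (2026) bound Shapley shares in redundant teams from solo, removal and half-team trials. The preprint arXiv:2612.49776 gives worst-case errors over games that are close to additive in a quadratic norm. We have not found the minimax errors for bounded $d$-additive games in this literature.

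**Sources of the methods.** Propositions 1 and 4 apply standard optimal-recovery arguments (see Donoho, 1994), and Proposition 2 is Le Cam's two-point method (see Tsybakov, 2009). Averaging over sets of one size goes back to Minsky and Papert (1969). Cortez et al. (2022) use the resulting polynomials to extrapolate from small treated fractions in experiments. Lemma 1(c) is the argument of Ehlich and Zeller (1964). The projection polynomial in the proof of Theorem 2 comes from subspace methods in spectral estimation (Schmidt, 1986; Catala et al., 2022, Section 3). The quantity $(j/d)^2$ is the classical threshold for incomplete polynomials (Lorentz, 1977; Saff and Varga, 1978). We prove Proposition 3 directly to obtain uniformity in $d$.

## Appendix B Proofs

### B.1 Reduction to one variable

For a set function $f$ and $1\le s<n$, let $Q_f(s/n)$ be the mean of $f$ over the $s$-sets containing $i$, minus its mean over the $s$-sets omitting $i$.

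**Lemma 1.**

*(a) If $f$ is $d$-additive, then $Q_f$ extends to a polynomial in $\mathcal P$, and*
$$\varphi_i(f)=\frac{f([n])-f(\emptyset)}n+\frac1n\sum_{s=1}^{n-1}Q_f(s/n).\tag{2}$$

*(b) The function $h_Q$ in (1) belongs to $\mathcal H$, and $\varphi_i(h_Q)=I_n(Q)$.*

*(c) If $h\in\mathcal H$ and $n\ge4d^2$, then $\|Q_h\|\le(1-2d^2/n)^{-1}\le2$.*

*Proof.* (a) By linearity, take $f(S)=\mathbf 1[B\subseteq S]$ with $b=|B|\le d$. In falling factorials, $Q_f(s/n)$ equals
$$\frac{(s-1)_{b-1}}{(n-1)_{b-1}}\quad\text{if }i\in B,\qquad\frac{(s-1)_b-(s)_b}{(n-1)_b}\quad\text{if }i\notin B.$$
Both expressions have degree less than $d$ in $s$. Next, $n\varphi_i(f)$ is the sum of the means over $s$-sets containing $i$, for $1\le s\le n$, minus the sum of the means over $s$-sets omitting $i$, for $0\le s<n$. Pairing equal sizes gives (2).

(b) The function $h_Q$ has degree at most $d$ in the indicators and is bounded by $1/2$. Its two means at size $s$ are $\pm Q(s/n)/2$. Now apply (2).

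(c) We have $|Q_h(s/n)|\le1$ for $1\le s<n$, and every point of $[0,1]$ is within $1/n$ of such a point. By (F1), $\|Q_h\|\le1+2d^2\|Q_h\|/n$. ∎

### B.2 General bounds on the error

*Proof of Proposition 4.* Suppose $J$ is non-empty, and let $v',v''$ attain its upper and lower ends. Then $h=(v'-v'')/2$ lies in $\mathcal H$ and has $|L_a(h)|\le\varepsilon$. The half-length of $J$ is $\varphi_i(h)\le\omega(\varepsilon)$. With probability at least $1-\delta$, the interval contains $\varphi_i(v)$. The error is at most $2$ otherwise. ∎

*Proof of Proposition 2.* Let $h\in\mathcal H$ have $\varphi_i(h)\ge0$ and $2|h(S)|\le\eta\le1$ whenever $|S|\in K$. Condition on the randomness of the rule and the estimator, and let $P_\pm$ be the laws of the log under $1/2\pm h$.

Given the past, the two laws of $r_t$ have Hellinger affinity $\sqrt{1-4h(S_t)^2}\ge\sqrt{1-\eta^2}$. Summing over the outcomes from last to first gives
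$$A:=\sum\sqrt{P_+P_-}\ge(1-\eta^2)^{T/2}.$$
Hence $\mathrm{TV}(P_+,P_-)\le\sqrt{1-A^2}\le\eta\sqrt T$.

The two values are $\pm\varphi_i(h)$, so the two errors of any estimate sum to at least $2\varphi_i(h)$. Summing against $\min(P_+,P_-)$ bounds the average of the two risks from below. Removing the conditioning gives
$$R_T(K)\ge\varphi_i(h)(1-\eta\sqrt T).\tag{3}$$
Take $h=h_Q$ and use Lemma 1(b). ∎

*Proof of Proposition 1.* The lower bound is (3) with $\eta=0$. For the upper bound, cycle through all sets $S$ with $|S|\in K$ and estimate each $v(S)$ by its sample mean. Apply Proposition 4 with $\varepsilon=T^{-1/4}$. As $T\to\infty$, Chebyshev's inequality gives $\delta\to0$ uniformly in $v$. Compactness of $\mathcal H$ gives $\omega(\varepsilon)\to\omega(0)$, which is the stated maximum. ∎

### B.3 Bounding the gain by polynomials

**Lemma 2 (From above).** *Let $p\in\mathcal P$ satisfy $0\le p\le2$ on $[0,1]$ and $p(s/n)=1$ for $s\in K$. Then*
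$$G(K)\le\frac12\int_0^\pi p^\circ(u)\Bigl(\sin u+\frac dn\Bigr)du.$$

*Proof.* The function $h_{1-p}$ is feasible in Proposition 1, so $G(K)\le I_n(p)$. On a grid cell with midpoint $x_0$, the trapezoid error is the integral of $(x-x_0)p'(x)$ over the cell. By the $L^1$ inequality in (F1) and the evenness of $p^\circ$,
$$I_n(p)-\int p\le\frac1{2n}\int|p'|=\frac1{2n}\int_0^\pi|(p^\circ)'|\le\frac d{2n}\int_0^\pi p^\circ.\qquad∎$$

**Lemma 3 (From below).** *Let $K\subseteq[n-1]$, let $h$ attain the maximum in Proposition 1, and put $p=1-Q_h$. Define*
$$\tilde p(x)=\mathbb E\,p(Y_x),\qquad Y_x=\frac{1+\mathrm{Bin}(n-2,x)}n.$$

*(a) We have $0\le p(s/n)\le2$ for $1\le s<n$, and $p(s/n)=1$ for $s\in K$. The polynomial $\tilde p$ lies in $\mathcal P$ and is non-negative on $[0,1]$. Moreover,*
$$G(K)\ge\frac1n\sum_{s=1}^{n-1}p(s/n)=\Bigl(1-\frac1n\Bigr)\int\tilde p.$$

*(b) Let $n\ge4d^2$ and $\kappa>0$. If $x\in[\kappa,1-\kappa]$ and $|x-s/n|\le1/n$ for some $s\in K$, then $\tilde p(x)=1+O_\kappa(d/\sqrt n)$.*

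*Proof.* (a) The values of $p$ follow from the definition of $Q_h$. The inequality follows from (2) and $h([n])-h(\emptyset)\le1$. The $l$-th moment of $Y_x$ is a polynomial of degree at most $l$ in $x$, so $\tilde p\in\mathcal P$. It is non-negative because $Y_x$ takes only the values $s/n$ with $1\le s<n$. Finally, each binomial probability integrates to $1/(n-1)$ over $x\in[0,1]$.

(b) By Lemma 1(c) and (F1), $p^\circ$ is $2d$-Lipschitz. For $x\in[\kappa,1-\kappa]$ and every $y\in[0,1]$,
$$|\arccos(1-2y)-\arccos(1-2x)|=O_\kappa(|y-x|).$$
Thus $|p(y)-p(x)|=O_\kappa(d|y-x|)$. Apply this to $y=s/n$ and to $y=Y_x$, using $\mathbb E|Y_x-x|\le2/\sqrt n$. ∎

### B.4 One retrieval size

The constant $\lambda_d$ solves a classical extremal problem. We also need its extremal polynomial to be bounded by one.

**Lemma 4.** *Every $p\in\mathcal P$ that is non-negative on $[0,1]$ satisfies $\int p\ge\lambda_dp(0)$. Some $p_*\in\mathcal P$ has $0\le p_*\le1$ on $[0,1]$, $p_*(0)=1$ and $\int p_*=\lambda_d$.*

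*Proof.* Since $\lambda_{2r+1}=1/(r+1)^2$ and $\lambda_{2r}=1/(r(r+1))$, the inequality follows from (F2).

Let $\ell_l$ be the Legendre polynomials on $[0,1]$ with $\ell_l(0)=1$. They are orthogonal, and satisfy $|\ell_l|\le1$ and $\int\ell_l^2=1/(2l+1)$. For $d=2r+1$, take
$$p_*=q^2,\qquad q=\frac1{(r+1)^2}\sum_{l=0}^r(2l+1)\ell_l.$$
For $d=2r$, take
$$p_*=(1-x)q^2,\qquad q=\frac2{r(r+1)}\sum_{0\le l<r,\ r-l\text{ odd}}(2l+1)\ell_l.$$
In both cases $q$ is a convex combination of the $\ell_l$, so $q(0)=1$ and $|q|\le1$. Orthogonality gives $\int q^2=\lambda_d$ in the first case and $2\lambda_d$ in the second. In the second case $q^2$ is symmetric about $1/2$, so the factor $1-x$ halves the integral. ∎

Write $G_k=G(\{k\})$. We prove part (b) of Theorem 1 first.

*Proof of Theorem 1(b).*

*Upper bound.* Choose $u_0\in(0,\pi)$ with $k/n=(1-\cos u_0)/2$, so that $\sin u_0=2\sqrt{k(n-k)}/n$. Let $F$ be an even trigonometric polynomial of degree less than $d$, with $0\le F\le1$ and $F(0)=1$. Then
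$$p^\circ(u)=\frac{F(u-u_0)+F(u+u_0)}{1+F(2u_0)}$$
defines a polynomial admissible in Lemma 2. Using evenness, periodicity and $|\sin(u+u_0)|\le\sin u_0+|u|$, we obtain
$$G_k\le\frac12\int_{-\pi}^\pi F(u)\Bigl(\sin u_0+|u|+\frac dn\Bigr)du.\tag{4}$$
Take the Jackson kernel
$$F(u)=\Bigl(\frac{\sin(ru/2)}{r\sin(u/2)}\Bigr)^4,\qquad r=\lceil d/2\rceil.$$
It has degree $2r-2<d$ and satisfies $F(u)\le\min\{1,(\pi/(r|u|))^4\}$ on $[-\pi,\pi]$. Its integral is therefore $O(1/d)$, and that of $|u|F(u)$ is $O(1/d^2)$. Hence $G_k=O(\Gamma)$.

*Lower bound.* Take $p$ from Lemma 3(a). It suffices to show that $\Sigma=\sum_{s=1}^{n-1}p(s/n)$ is at least a constant times $n\Gamma$. Replacing $p(x)$ by $p(1-x)$ if necessary, assume $k\le n/2$.

Let $\Delta\ge1$ be the least integer such that $k+\Delta=n$ or $p((k+\Delta)/n)<1/2$. Then $\Sigma\ge\max(1,\Delta/2)$. If $\Delta\ge n/4$, we are done because $\Gamma\le2$. Otherwise $n\ge5$ and $k+\Delta<3n/4$. Put $N=n-2$ and
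$$g(l)=\frac12+\frac25\Bigl(p\Bigl(\frac{l+1}n\Bigr)-\frac34\Bigr).$$
This polynomial maps $\{0,\dots,N\}$ into $[0,1]$, with $g(k-1)=3/5$ and $g(k+\Delta-1)<2/5$. In (F5), we have $\mu\ge k-1$ and $N-\mu>n/4-1\ge n/20$. Thus, for an absolute $c'>0$,
$$\Delta\ge c'\Bigl(\frac n{d^2}+\frac{\sqrt{(k-1)n}}d\Bigr).$$
Together with $\Sigma\ge1$, this proves the claim. For $k\ge2$, use $k-1\ge k/2$. For $k=1$, use $\sqrt n/d\le1+n/d^2$. ∎

*Proof of Theorem 1(a).* Note that $\lambda_d\le4/d^2$. If $n<8d^2k$, then $\lambda_d$ and $\Gamma$ are both $O(k/n)$, and part (b) gives the result. Assume now that $n\ge8d^2k$.

By (F1), $p_*(k/n)\ge1-2d^2k/n\ge3/4$. Hence $p_*/p_*(k/n)$ is admissible in Lemma 2. Splitting off the points within $1/d$ of $0$ or $\pi$ gives
$$\int_0^\pi p_*^\circ\le\frac2d+\frac{2\lambda_d}{\sin(1/d)}=O(1/d).$$
Consequently,
$$G_k\le\frac{\lambda_d+O(1/n)}{1-2d^2k/n}=\lambda_d+O(k/n).$$

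Conversely, take $p,\tilde p$ from Lemma 3. By Lemma 1(c) and (F1), $\|p'\|\le4d^2$. Since $p(k/n)=1$, this gives $\tilde p(0)=p(1/n)\ge1-4d^2k/n$. Lemmas 3(a) and 4 now yield
$$G_k\ge\Bigl(1-\frac1n\Bigr)\lambda_d\Bigl(1-\frac{4d^2k}n\Bigr)=\lambda_d-O(k/n).\qquad∎$$

*Proof of Theorem 1(c).* In (4), take the Fejér kernel
$$F(u)=\Bigl(\frac{\sin(du/2)}{d\sin(u/2)}\Bigr)^2.$$
It has degree $d-1$ and integral $2\pi/d$, and the integral of $|u|F(u)$ is $O(d^{-2}\log d)$. Thus $G_k\le\pi\sin u_0/d+o(1/d)$, which is the claimed upper bound.

For the lower bound, put $r=\lfloor d/2\rfloor$ and $\xi=k/n$. By (F4), $\tilde p=q_0^2+wq_1^2$ with $w=x(1-x)$. By (F3),
$$\int\tilde p\ge\Lambda_{r+1}(1,\xi)q_0(\xi)^2+\Lambda_r(w,\xi)q_1(\xi)^2
=(1+o(1))\frac{\pi\sqrt{\xi(1-\xi)}}r\,\tilde p(\xi).$$
Lemma 3(b) gives $\tilde p(\xi)\to1$, and Lemma 3(a) completes the proof. ∎

### B.5 Several retrieval sizes

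*Proof of Theorem 2(a).* For $s\in K$, choose $t_s\in[0,\pi]$ with $s/n=(1-\cos t_s)/2$. Define unit vectors
$$\mathbf e(u)=d^{-1/2}\bigl(1,e^{\mathrm iu},\dots,e^{\mathrm i(d-1)u}\bigr)^\top\in\mathbb C^d.$$
Let $\Pi$ be the orthogonal projection onto the span of the vectors $\mathbf e(\pm t_s)$, $s\in K$. Its rank is at most $2m$. The span is closed under conjugation, so $\Pi$ is a real symmetric matrix. Therefore
$$p^\circ(u)=\mathbf e(u)^*\,\Pi\,\mathbf e(u)$$
is an even real trigonometric polynomial of degree less than $d$. It takes values in $[0,1]$ and equals $1$ at every $t_s$. Its constant Fourier coefficient is $\operatorname{tr}\Pi/d$. With $a=\pi m/d\le\pi/2$, this gives $\int_0^\pi p^\circ\le2a$.

Let $E=[\pi/2-a,\pi/2+a]$. On $[0,\pi]$,
$$(\mathbf 1_E(u)-p^\circ(u))(\sin u-\cos a)\ge0.$$
Integrating gives
$$\int_0^\pi p^\circ(u)\sin u\,du\le2\sin a-\Bigl(2a-\int_0^\pi p^\circ\Bigr)\cos a\le2\sin a.$$
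Lemma 2 yields $G(K)\le\sin a+\pi m/n$. Finally, $R_T(K)\ge R_\infty(K)$. ∎

*Proof of Theorem 2(b).* Since $\sin(\pi m/d)\ge2m/d$ and $d/n\to0$, part (a) gives the upper bound on the gain.

For the lower bound, fix $\beta\in(0,1)$ and put
$$r=\lceil d/2\rceil,\qquad m'=\min\{m,\lfloor(1-\beta)r\rfloor\}.$$
Let $D\subseteq[r]$ consist of $m'$ consecutive indices whose midpoint is within $1$ of $r/2$. For large $r$, the Gauss nodes $x_l$ with $l\in D$ lie in a compact subset of $(0,1)$ that depends only on $\beta$. Let $K$ consist of a nearest integer to each $nx_l$, $l\in D$. Then $|K|\le m$, and $K\subseteq[n-1]$ for large $n$.

The Gauss rule is exact on $\mathcal P$, and $\tilde p\ge0$. By Lemma 3 and (F3), uniformly in $m$,
$$G(K)\ge\Bigl(1-\frac1n\Bigr)\sum_{l\in D}\Lambda_r(1,x_l)\,\tilde p(x_l)
=(1+o(1))\frac\pi{2r}\sum_{l\in D}\sin\frac{l\pi}r.$$
If $l_0$ is the midpoint of $D$, the last sum equals
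$$\sin\frac{l_0\pi}r\cdot\frac{\sin(\pi m'/(2r))}{\sin(\pi/(2r))}.$$
Hence $G(K)\ge(1-o(1))\sin(\pi m'/(2r))$. Now $m'/(2r)\ge(1-\beta-o(1))\,m/d$, and the sine is increasing and concave on $[0,\pi/2]$. It follows that
$$G(K)\ge(1-\beta-o(1))\sin(\pi m/d).$$
Let $\beta\to0$. ∎

### B.6 Small sets of any size

*Proof of Theorem 3.* Constants in this proof may depend on $d$ and $j$.

*Lower bounds.* Both are trivial if $j\ge d$, since then $c_{d,j}=0$. Otherwise, let $Q=x^jU$ attain $c_{d,j}$. Then $I_n(Q)\to c_{d,j}$, and $|Q(s/n)|\le\|U\|(k/n)^j$ for $s\le k$. If $T\ll(n/k)^{2j}$, Proposition 2 gives the lower bound in (a).

For (b), let $K\subseteq[k]$ have $j$ elements, and put
$$\tilde Q(x)=U(x)\prod_{s\in K}(x-s/n).$$
Then $\tilde Q\in\mathcal P$, and $\|\tilde Q-Q\|=O(k/n)$ uniformly in $K$. Applying Proposition 2 to $\tilde Q/\max(1,\|\tilde Q\|)$ gives $R_T(K)\ge c_{d,j}-o(1)$ for every $T$.

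*Upper bounds.* It suffices to attain $c_{d,j}+o(1)$ with $j$ sizes in $[k]$ and finite $T\gg(n/k)^{2j-2}$. Use the sizes $s_a=a\lfloor k/j\rfloor$ for $a\in[j]$. At each size, spend $\lfloor T/(2j)\rfloor$ episodes on independent uniform sets containing $i$, and equally many on uniform sets omitting $i$. The difference of the sample means estimates $L_a(v)=Q_v(s_a/n)$ without bias and with variance $O(1/T)$.

Choose $\varepsilon$ with $T^{-1/2}\ll\varepsilon\ll(k/n)^{j-1}$. By Chebyshev's inequality and Proposition 4, the error is at most $\omega(\varepsilon)+o(1)$.

Let $h_n$ attain $\omega(\varepsilon)$, and pass to a subsequence along which $\omega(\varepsilon)$ tends to its upper limit. By Lemma 1(c), a further subsequence has $Q_{h_n}\to Q_\infty$ in the finite-dimensional space $\mathcal P$, with $\|Q_\infty\|\le1$.

The nodes $s_a/n$ tend to zero and have spacing at least $k/(2jn)$. Also, $|Q_{h_n}(s_a/n)|\le\varepsilon$. For $0\le b<j$, the divided difference of $Q_{h_n}$ at the first $b+1$ nodes is therefore $O(\varepsilon(n/k)^b)=o(1)$. The same divided difference tends to $Q_\infty^{(b)}(0)/b!$. Thus $x^j$ divides $Q_\infty$, and (2) gives
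$$\omega(\varepsilon)=\varphi_i(h_n)\to\int Q_\infty\le c_{d,j}.\qquad∎$$

### B.7 The levels

*Proof of Proposition 3.* Lemma 4, applied to $p=1-Q$, gives $c_{d,1}=1-\lambda_d$. For $j=d-1$, the feasible polynomials are $ax^{d-1}$ with $|a|\le1$. For $j\ge d$, only zero is feasible. It remains to prove the asymptotic formula.

*Lower bound on $1-c_{d,j}$.* First let $j<d$, put $\rho=j/d$, and let $Q$ be feasible. The function
$$w(z)=\sqrt{\frac{\rho^2-z}{1-z}}$$
maps the complement of $[\rho^2,1]$ in the Riemann sphere conformally onto the right half-plane, with $w(0)=\rho$ and $w(\infty)=1$. Hence
$$Q(z)\Bigl(\frac{1-w}{1+w}\Bigr)^d\Bigl(\frac{\rho+w}{\rho-w}\Bigr)^j$$
is analytic on that complement, including at $0$ and $\infty$. The moduli of both fractions tend to $1$ at the boundary. By the maximum principle, the product has modulus at most $1$.

For $0<x<\rho^2$, put $y=w(x)/\rho\in(0,1)$, and note that $y^2\ge1-x/\rho^2$. Then
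$$\begin{aligned}
\log|Q(x)|&\le2d\operatorname{artanh}(\rho y)-2j\operatorname{artanh}y\\
&=-2j\sum_{l\ge1}\frac{(1-\rho^{2l})\,y^{2l+1}}{2l+1}
\le-\frac23\,j(1-\rho^2)\,y^3.
\end{aligned}$$
Integrating $1-Q$ over $[0,\rho^2]$, and using $1-Q\ge0$ elsewhere, gives
$$1-c_{d,j}\ge\rho^2\Bigl(1-\int_0^1e^{-\frac23j(1-\rho^2)t^{3/2}}\,dt\Bigr).\tag{5}$$
For large $j$ and any $d\ge j$, apply (5) with $j'=\lfloor j-\sqrt j\rfloor$ in place of $j$. We have $c_{d,j}\le c_{d,j'}$ and $j'(1-(j'/d)^2)\ge j'/\sqrt j\to\infty$. Therefore $1-c_{d,j}\ge(1-o(1))(j/d)^2$, uniformly in $d$.

*Upper bound on $1-c_{d,j}$.* Put $r=\lfloor(d-1-j)/2\rfloor$ and $M=\lfloor d/\sqrt j\rfloor$. If $M>r$, then $d-j\le2r+2\le2d/\sqrt j$. In that case $j/d=1-o(1)$, and $c_{d,j}\ge0$ suffices.

Otherwise, let $f$ be the unit vector with
$$f_l\propto\sin\frac{\pi(l-r+M+1)}{M+2}\quad\text{for }r-M\le l\le r,$$
and $f_l=0$ elsewhere. It satisfies
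$$\sum_{l\in\mathbb Z}(f_l-f_{l+1})^2=4\sin^2\frac\pi{2(M+2)}\le\frac{\pi^2}{(M+2)^2}.$$
Define
$$q=\sum_l(-1)^lf_l\,\pi_l^{(j)},\qquad Q(x)=\int_0^xt^{j-1}q(t)^2\,dt.$$
The polynomial $Q$ has degree at most $j+2r<d$, is divisible by $x^j$, and increases from $0$ to $1$ on $[0,1]$. It is therefore feasible. Integration by parts and (F6) give
$$1-\int Q=\int t^jq(t)^2\,dt=\sum_{l\ge0}(a_lf_l-b_lf_{l+1})^2.$$
The coefficients satisfy
$$\frac l{2l+j}\le b_l\le a_l\le\frac{l+j}{2l+j},\qquad b_l\le\frac12.$$
In particular, $0\le a_l-b_l\le j/(2l+j)$. Write $a_lf_l-b_lf_{l+1}=(a_l-b_l)f_l+b_l(f_l-f_{l+1})$ and apply the triangle inequality. Since $2r+j\ge d-2$, for large $j$ we obtain
$$\sqrt{1-c_{d,j}}\le\frac j{d-2-2M}+\frac\pi{2(M+2)}=\frac jd\bigl(1+O(j^{-1/2})\bigr),$$
uniformly in $d\ge j$. ∎
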